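# The Exact Width Threshold for Spurious Local Minima in Multi-Task Learning with Shared Linear Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task learning (MTL) is usually carried out by fitting a shared representation and task-specific heads jointly. For linear models, this non-convex problem has no spurious local minima when all tasks have the same covariance, but it can have them when the covariances differ. This paper determines exactly how wide the representation must be to remove them. Suppose that the task parameters span at most $k$ dimensions and that the covariances have spectra in $[\mu,\kappa\mu]$. We give an explicit function $R_k(\kappa)$ such that, at width $r\ge k$, every second-order critical point of every noiseless instance is globally optimal *if and only if* $r>R_k(\kappa)$. The threshold is *linear* in $\kappa$ for one shared feature and *quadratic* for two or more: for $\kappa\ge3$, it equals $(\sqrt{3\kappa}-2)^2$ when $k=1$ and $(k-1)(\kappa-1)^2/4+3\kappa/2+O(1)$ when $k\ge2$. For every $\kappa>3$ it is strictly below the best previous bound, $k(\kappa-1)^2/4$. Above the threshold we also bound the estimation error under label noise.

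## 1 Introduction

Sharing a representation lets related tasks pool their data (Caruana, 1997; Baxter, 2000). In the standard architecture, a common layer of width $r$ feeds one head per task, and a gradient method trains all parameters on the sum of the task losses. Tasks often have different covariate distributions, and the width has to be chosen before training.

The statistical theory of the linear model is well developed. With $T$ tasks, $N$ samples per task, input dimension $d\ge T$ and $k$ shared features, the optimal error has order $dk/(NT)$ (Tripuraneni et al., 2021; Tian et al., 2025). Ding et al. (2026) attain this rate, up to logarithms, by gradient descent on the likelihood. They impose a restricted isometry property (RIP) on each task, which brings the problem within reach of matrix sensing techniques, and they control the noise through a single operator norm. Their RIP constant must satisfy $\delta\lesssim k^{-1/2}$, so the task covariances must be almost identical.

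For arbitrary $\delta<1$, put $\kappa=(1+\delta)/(1-\delta)$. General results on low-rank factorization exclude spurious local minima once $r>k(\kappa-1)^2/4$, and this bound is sharp over all measurement operators (Zhang, 2022; Ouyang et al., 2025; McRae & Zhang, 2026). A multi-task operator is special, however: each measurement involves only one task. To our knowledge, the following question has remained open: *what width is necessary and sufficient for the multi-task likelihood to have no spurious local minima?*

We answer it for all $k$ and $\kappa$. Define

$$
R_k(\kappa):=\max_{1\le\ell\le\kappa}\rho_k(\ell),\qquad
\rho_k(\ell):=\frac{(\ell-1)\left[k\kappa(\kappa-\ell)-(\kappa-2\ell)^2\right]}{\ell^2}. \tag{1}
$$

**Table 1.** Thresholds that a width $r\ge k$ must exceed to exclude spurious second-order critical points, for $\kappa\ge3$.

| Result | $k=1$ | $k\ge2$ | Sharp over |
|---|---|---|---|
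| McRae & Zhang (2026) | $(\kappa-1)^2/4$ | $k(\kappa-1)^2/4$ | all operators |
| **This work** | $(\sqrt{3\kappa}-2)^2$ | $(k-1)(\kappa-1)^2/4+3\kappa/2+O(1)$ | multi-task instances |

Our starting point is the per-task RIP of Ding et al. (2026). They add these inequalities to obtain an RIP for the whole operator, whereas we keep them separate. If a task has a nonzero residual at a critical point, its own gradient limits the curvature of its own loss along that residual. This gives one curvature constraint per task, while the summed inequality gives only one in total.

**Our Contributions.**

1. We prove that, for $r>R_k(\kappa)$, every second-order critical point recovers the task parameters, exactly without noise and stably with noise.
2. We construct matching multi-task counterexamples for every $k\le r\le R_k(\kappa)$. In particular, two shared features already force a width of order $\kappa^2$.

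**Notations.** We write $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_{\mathrm{op}}$ for the Euclidean, Frobenius and operator norms, and $\|x\|_H^2=x^\top Hx$. The orthogonal projection onto a subspace $U$ is $\Pi_U$. The symbol $C_\kappa\ge1$ denotes a constant that depends only on $\kappa$ and may change between lines.

## 2 Related Work

**Multi-Task Learning.** Statistical guarantees for shared linear representations are given by Du et al. (2021), Tripuraneni et al. (2021), Tian et al. (2025) and Cai et al. (2026). With identical covariances, the landscape is that of principal component analysis (Baldi & Hornik, 1989). Wu et al. (2020) study how capacity and covariance alignment affect transfer. T. Zhang et al. (2024) correct for non-isotropic covariates by modifying the updates. With diagonal covariances the problem is weighted low-rank approximation, where local minima were observed by Srebro & Jaakkola (2003).

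**Matrix Sensing.** Zhang et al. (2019) proved that $\delta<1/2$, equivalently $\kappa<3$, is sharp at rank one. Zhang (2022) obtained the width bound $k(\kappa-1)^2/4$ for symmetric factorizations. Ouyang et al. (2025) proved a sharp asymmetric version with nuclear-norm regularization. The closest result to ours is that of McRae & Zhang (2026), which covers the unregularized asymmetric problem and includes noise bounds. Our Case I below is an argument of this general kind, and the improvement comes from Case II.

We use several known techniques. Eliminating the heads is variable projection (Golub & Pereyra, 1973). Averaging a Hessian over random directions is familiar from synchronization (Mei et al., 2017; McRae & Boumal, 2024). Lemma B.1 adapts arguments of Ha et al. (2020) and Zhu et al. (2018).

## 3 Problem Formulation

**Setup.** Task $t\in[T]$ has a fixed design $X_t\in\mathbb R^{d\times N}$ and responses $y_t=X_t^\top v_t^*+\zeta_t$. The matrix $V^*=(v_1^*,\dots,v_T^*)$ has rank at most $k$, where $k\ge1$. For $B\in\mathbb R^{d\times r}$ and $W=(w_1,\dots,w_T)\in\mathbb R^{r\times T}$, consider

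$$
\widehat{\mathcal L}(B,W)=\frac1{2N}\sum_{t=1}^T\|y_t-X_t^\top Bw_t\|^2,\qquad
\widetilde{\mathcal L}=\widehat{\mathcal L}+\frac18\|B^\top B-WW^\top\|_{\mathrm F}^2 .
$$

At $r=k$ these are the two objectives of Ding et al. (2026). The balancing term goes back to Tu et al. (2016). Put

$$
H_t=X_tX_t^\top/N,\qquad \xi_t=X_t\zeta_t/N,\qquad \Xi=(\xi_1,\dots,\xi_T).
$$

Up to an additive constant,

$$
\widehat{\mathcal L}(B,W)=\sum_t\Big[\tfrac12\|Bw_t-v_t^*\|_{H_t}^2-\langle\xi_t,Bw_t-v_t^*\rangle\Big].
$$

**Data Assumption.** We use the following form of the per-task RIP.

**Assumption 3.1.** There are $\mu>0$ and $\kappa\ge1$ such that $\mu I\preceq H_t\preceq\kappa\mu I$ for all $t$.

Here $\kappa$ describes the covariates. We assume nothing about the singular values of $V^*$.

**Critical Points.** A *second-order critical point* has zero gradient and a positive semidefinite Hessian. Every local minimizer is such a point. We call it *spurious* if it is not a global minimizer.

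## 4 Algorithm

We apply the second-phase update of Ding et al. (2026) to wider factors, without a warm start.

**Algorithm 1 (Overparameterized gradient descent).**

1. Choose a width $r\ge k$ with $r>R_k(\kappa)$.
2. Draw $(B,W)$ from a distribution with a density and bounded support.
3. Repeat $(B,W)\leftarrow(B,W)-\alpha\nabla\widetilde{\mathcal L}(B,W)$ with a fixed step size $\alpha$.

## 5 Theoretical Analysis

### 5.1 Above the Threshold

**Theorem 5.1.** *Suppose that Assumption 3.1 holds, $r\ge k$ and $r>R_k(\kappa)$. Then every second-order critical point of $\widehat{\mathcal L}$ or $\widetilde{\mathcal L}$ satisfies*

$$
\|BW-V^*\|_{\mathrm F}\le C_\kappa\,\frac{r}{r-R_k(\kappa)}\cdot\frac{\sqrt r\,\|\Xi\|_{\mathrm{op}}}{\mu}.
$$

*In particular, $BW=V^*$ when there is no noise.*

**Remark 5.2.** The noiseless conclusion needs only $c_tH_0\preceq H_t\preceq\kappa c_tH_0$ for some $H_0\succ0$ and scalars $c_t>0$. This follows from Lemma B.1 and the change of variables $B\mapsto H_0^{1/2}B$, $w_t\mapsto\sqrt{c_t}\,w_t$. Task weights and common anisotropy are therefore irrelevant.

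Taking diagonal $H_t$ gives a consequence for weighted low-rank approximation. If the target has rank one and the entrywise weights lie in $[1,\kappa]$, width $r\ge3\kappa$ excludes spurious local minima.

The proof of Theorem 5.1 has two cases, according to the overlap between the learned and the true subspace. When the overlap is at least one, or $\kappa\le3$, the summed RIP suffices. Otherwise, we replace each covariance by the largest matrix below $\kappa\mu I$ that is consistent with that task's gradient. We then average the Hessian over random tilts of the representation and bound each task's contribution separately.

**Corollary 5.3.** *Under the conditions of Theorem 5.1, let the label noise have independent $\mathcal N(0,\sigma^2)$ entries. With probability at least $1-p$, every second-order critical point satisfies*

$$
\frac1T\sum_t\|Bw_t-v_t^*\|^2\le C_\kappa\Big(\frac r{r-R_k(\kappa)}\Big)^2\frac{\sigma^2r\,(d+T+\log(1/p))}{\mu NT}.
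$$

*For any fixed data set and any sufficiently small $\alpha$, Algorithm 1 converges to a second-order critical point almost surely.*

For fixed $\kappa$, $d\ge T$ and $r=\max\{k,\lceil2R_k(\kappa)\rceil\}$, this is the optimal order $dk/(NT)$. The guarantee is new for widths $R_k(\kappa)<r\le k(\kappa-1)^2/4$.

### 5.2 Below the Threshold

**Theorem 5.4.** *Suppose that $k\le r\le R_k(\kappa)$, $N\ge d\ge r+k$ and $T\ge2kr$. There is a noiseless instance satisfying Assumption 3.1 for which $\widehat{\mathcal L}$ and $\widetilde{\mathcal L}$ have a second-order critical point with*

$$
\|BW-V^*\|_{\mathrm F}>\|V^*\|_{\mathrm F}.
$$

*If $r<R_k(\kappa)$, this point is a local minimizer. Moreover, a local minimizer satisfying the same inequality exists after any sufficiently small perturbation of the $H_t$ and $\xi_t$.*

These local minima estimate $V^*$ less accurately than the zero matrix does. By the perturbation statement, they also occur with probability tending to one for Gaussian designs with the same population covariances, as $N\to\infty$. The obstruction concerns joint training, since separate least squares fits recover every noiseless task under Assumption 3.1.

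## 6 Numerical Values

Table 2 evaluates (1). By Theorem 5.4, no entry in its last row can be lowered.

**Table 2.** Smallest width covered by each guarantee.

| $(k,\kappa)$ | $(1,10)$ | $(1,100)$ | $(2,10)$ | $(2,100)$ |
|---|---|---|---|---|
| General bound | 21 | 2451 | 41 | 4901 |
| **Theorem 5.1** | **13** | **235** | **32** | **2597** |

## 7 Conclusion

We have found the exact worst-case width at which the linear multi-task likelihood loses its spurious critical points. To leading order in $\kappa$, the task structure replaces $k$ by $k-1$ in the general threshold. This changes the order of the required width for $k=1$ and halves it for $k=2$. For large $k$, multi-task instances are nearly as difficult as general ones. We do not obtain an iteration bound, and we do not claim that the threshold is sharp for diagonal covariances.

## A Appendix

Throughout, write $R=R_k(\kappa)$ and

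$$
\chi=\frac{(\kappa-1)^2}4,\qquad K=(k-1)\chi,\qquad c=\frac{\kappa+1}{2\kappa},\qquad
\varphi(\ell)=\frac{(\ell-1)(3\kappa-4\ell)}{\ell}.
$$

Then $\kappa^2c^2=\chi+\kappa$, and expanding (1) gives

$$
\rho_k(\ell)=(k-1)\frac{\kappa(\ell-1)(\kappa-\ell)}{\ell^2}+\varphi(\ell)
=K-(k-1)\kappa^2(1/\ell-c)^2+\varphi(\ell). \tag{2}
$$

Taking $\ell=1/c$ shows that, for $\kappa\ge3$,

$$
R-K\ge\frac{(\kappa-1)(3\kappa-5)}{2(\kappa+1)}\ge\frac{\kappa-1}2\ge1. \tag{3}
$$

### A.1 Proof of Theorem 5.1

#### A.1.1 Preliminary

Apply Lemma B.1, and then rescale $\widehat{\mathcal L}$ so that $\mu=1$. Put $u_t=Bw_t$ and $\nu=\sqrt{r+k}\,\|\Xi\|_{\mathrm{op}}$.

In the first alternative of that lemma, $H_t(u_t-v_t^*)=\xi_t$ for all $t$. Hence

$$
\|BW-V^*\|_{\mathrm F}^2\le\langle\Xi,BW-V^*\rangle\le\nu\|BW-V^*\|_{\mathrm F},
$$

and the theorem follows because $R\ge\rho_k(1)=0$. We may therefore assume that $B$ and $W$ have rank $r$ and form a second-order critical point of $\widehat{\mathcal L}$.

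Let $U$ be the column space of $B$, and let $S$ be a $k$-dimensional subspace containing every $v_t^*$. Restrict the problem to $U+S$, replacing $H_t$ by its compression and $\xi_t$ by its projection. This preserves Assumption 3.1 and second-order criticality, and now $\sum_t\|\xi_t\|^2\le\nu^2$. Let $Q$ be the orthogonal complement of $U$ in $U+S$. Define

$$
\varepsilon_t=H_t^{-1}\xi_t,\qquad e_t=v_t^*+\varepsilon_t-u_t,\qquad g_t=H_te_t .
$$

Then $\|e_t\|\le\|g_t\|$ and $\sum_t\|\varepsilon_t\|^2\le\nu^2$. The first-order conditions give

$$
g_t\in Q,\qquad\sum_tg_tu_t^\top=0. \tag{4}
$$

For a linear map $Y:U\to Q$ and vectors $\Delta_t\in U$, take the direction $\dot B=YB$, $B\dot w_t=\Delta_t$. The second-order condition gives

$$
\sum_t\Big[\|Yu_t+\Delta_t\|_{H_t}^2-2\langle g_t,Y\Delta_t\rangle\Big]\ge0. \tag{5}
$$

Write $\Pi=\Pi_S$, and write $x'=(I-\Pi)x$ for any vector $x$. Set

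$$
\eta=\operatorname{tr}(\Pi_U\Pi),\qquad\Gamma=\sum_t\|g_t\|^2,\qquad\gamma=\sum_t\|g_t'\|^2,\qquad\Theta=2\nu\sqrt\Gamma+\nu^2 .
$$

It suffices to prove

$$
\Gamma\le C_\kappa\frac r{r-R}\,\Theta. \tag{6}
$$

Indeed, (6) implies $\sqrt\Gamma\le3C_\kappa r\nu/(r-R)$, while $\|BW-V^*\|_{\mathrm F}\le\sqrt\Gamma+\nu$. If $Q=\{0\}$, then $\Gamma=0$. We thus assume $Q\ne\{0\}$, so that $\eta<k\le r$.

**A first-order inequality.** Since $(H_t-I)(\kappa I-H_t)\succeq0$, we have $\|e_t\|^2\le2c\langle e_t,g_t\rangle-\|g_t\|^2/\kappa$. For $\tau\in[0,1]$, this gives

$$
\|e_t-\tau g_t\|^2\le2(c-\tau)\langle e_t,g_t\rangle+(\tau^2-1/\kappa)\|g_t\|^2 .
$$

We also have $\|e_t-\tau g_t\|\le\|g_t\|$ and $u_t'+\tau g_t'=\varepsilon_t'-(e_t-\tau g_t)'$. By (4), $\sum_t\langle g_t',u_t'\rangle=0$. Taking squared norms and summing therefore yields

$$
\sum_t\|u_t'\|^2\le2(c-\tau)\sum_t\langle e_t,g_t\rangle+(\tau^2-1/\kappa)\Gamma-\tau^2\gamma+\Theta. \tag{7}
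$$

At $\tau=c$, this reads

$$
0\le\kappa^2\sum_t\|u_t'\|^2\le\chi(\Gamma-\gamma)-\kappa\gamma+\kappa^2\Theta. \tag{8}
$$

**Random directions.** Let $D=\Pi_U(I-\Pi)\Pi_U$, viewed as an operator on $U$. Its trace is $r-\eta$. Given $C\succeq0$ on $Q$, take $Y=C^{1/2}\mathsf GD^{1/2}$, where $\mathsf G:U\to Q$ has independent standard Gaussian entries. For $a,b\in Q$ and $x,w\in U$,

$$
\mathbb E\,\langle a,Yx\rangle\langle b,Yw\rangle=\langle a,Cb\rangle\langle x',w'\rangle. \tag{9}
$$

Choose $\Delta_t=Y^\top g_t/\kappa$. Since $H_t\preceq\kappa I$, the $t$-th term of (5) is at most $\kappa\|Yu_t\|^2-\|Y^\top g_t\|^2/\kappa$. Taking expectations and using (8), we obtain

$$
(r-\eta)\sum_tg_t^\top Cg_t\le\operatorname{tr}(C)\big[\chi(\Gamma-\gamma)+\kappa^2\Theta\big]. \tag{10}
$$

#### A.1.2 Proof of Case I: $\kappa\le3$ or $\eta\ge1$

Take $C=\Pi_Q\Pi\Pi_Q$. Its trace is $k-\eta$, and $\sum_tg_t^\top Cg_t=\Gamma-\gamma$. With $\theta=\chi(k-\eta)/(r-\eta)$, inequalities (10) and (8) give

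$$
(1-\theta)(\Gamma-\gamma)\le\kappa^2\Theta,\qquad\kappa\gamma\le\chi(\Gamma-\gamma)+\kappa^2\Theta .
$$

Thus $\Gamma\le C_\kappa\Theta/(1-\theta)$ whenever $\theta<1$. We bound $\theta$ using $k\le r$ and (3).

- If $\kappa<3$, then $\theta\le\chi<1$.
- If $\kappa=3$, then $\theta\le k/r\le R/r$.
- If $\kappa>3$ and $\eta\ge1$, then $k\ge2$ and $\theta\le K/(r-1)\le(R-1)/(r-1)\le R/r$.

Each possibility gives (6).

#### A.1.3 Proof of Case II: $\kappa>3$ and $\eta<1$

Now $U\cap S=\{0\}$, so $\dim Q=k$. The positive semidefinite operators $\Pi_U\Pi\Pi_U$ and $E:=\Pi_Q(I-\Pi)\Pi_Q$ both have trace $\eta$. Hence

$$
\|\Pi x\|^2\le\eta\|x\|^2\quad(x\in U),\qquad\|x'\|^2\le\eta\|x\|^2\quad(x\in Q). \tag{11}
$$

The second bound is an equality when $k=1$.

**Step 1: a lower bound on $\gamma$.** Apply (10) with $C=\eta I-E\succeq0$, whose trace is $(k-1)\eta$. Rearranging gives

$$
\eta\Gamma(r-\eta-K)\le\gamma(r-\eta-K\eta)+(k-1)\kappa^2\Theta .
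$$

By (3), $r-K>1$ and $r-\eta-K\ge(\kappa-3)/2>0$. Moreover,

$$
(r-K)(r-\eta-K\eta)-r(r-\eta-K)=K\eta(1+K-r)\le0 .
$$

Dividing by $r-\eta-K$, we conclude that

$$
\eta\Gamma\le\frac r{r-K}\,\gamma+C_\kappa k\,\Theta. \tag{12}
$$

**Step 2: choice of parameters.** Since $\kappa\ge3$, we have $3/2\le1/c\le\sqrt{3\kappa}/2\le\kappa$. By the intermediate value theorem, some $\ell\in[1/c,\sqrt{3\kappa}/2]$ satisfies

$$
\omega:=3\kappa-4\ell^2=2(k-1)\kappa^2(c-1/\ell). \tag{13}
$$

Put $\tau=1/\ell$ and $\beta_\infty=3\kappa+4-8\ell$. Then $\varphi(\ell)=\beta_\infty-\omega\tau$, so (2) and (13) give

$$
(k-1)\kappa^2(\tau^2-1/\kappa)+\beta_\infty=\rho_k(\ell)\le R. \tag{14}
$$

**Step 3: the Hessian, task by task.** Replace each $H_t$ in (5) by the matrix $\bar H_t\succeq H_t$ of Lemma B.2, and minimize over $\Delta_t$. Attach the index $t$ to the quantities $j,\lambda,m,z$ of that lemma. We average its formula (17) using (9) with $C=I$, noting that $z_0\langle g,n\rangle m=\lambda z$. After multiplying by $\kappa$, this gives

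$$
0\le\sum_t\Big\{\kappa[(k-1)\kappa+\lambda_t]\|u_t'\|^2+2\kappa\lambda_t\langle z_t',u_t'\rangle-(r-\eta+j_t\|m_t'\|^2)\|g_t\|^2\Big\}.
$$

Add $4\kappa\sum_t\langle g_t',u_t'\rangle=0$ and define

$$
\psi_t(x)=\kappa\lambda_t\|x\|^2+2\kappa\lambda_t\langle z_t',x\rangle+4\kappa\langle g_t',x\rangle-j_t\|m_t'\|^2\|g_t\|^2 .
$$

We obtain

$$
(r-\eta)\Gamma\le(k-1)\kappa^2\sum_t\|u_t'\|^2+\sum_t\psi_t(u_t'). \tag{15}
$$

Since $u_t'=-e_t'+\varepsilon_t'$, $\lambda_t\le\kappa$ and $\|z_t\|\le\|e_t\|\le\|g_t\|$, we also have

$$
\sum_t\psi_t(u_t')\le\sum_t\psi_t(-e_t')+4\kappa^2\Theta. \tag{16}
$$

**Step 4: conclusion.** If $k=1$, then $\omega=0$ and $\beta_\infty\le R$. Lemma B.3, (15) and (16) give $(r-R)\Gamma\le4\kappa^2\Theta$, which proves (6).

If $k\ge2$, insert (7), (16) and Lemma B.3 into (15). The terms in $\sum_t\langle e_t,g_t\rangle$ cancel by (13). Using (14), we are left with

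$$
(r-R)\Gamma\le2\eta\Gamma-(k-1)\kappa^2\tau^2\gamma+(k+3)\kappa^2\Theta .
$$

By (3) and $\ell^2\le3\kappa/4$,

$$
\frac{2r}{r-K}=2+\frac{2K}{r-K}\le2+(k-1)(\kappa-1)\le(k-1)\frac{4\kappa}3\le(k-1)\kappa^2\tau^2 .
$$

Thus (12) gives $(r-R)\Gamma\le C_\kappa k\,\Theta$. This proves (6) and the theorem. ∎

### A.2 Proof of Corollary 5.3

For unit vectors $a,b$, the variable $a^\top\Xi b$ is a centered Gaussian with variance $\sigma^2N^{-1}\sum_tb_t^2\,a^\top H_ta\le\sigma^2\kappa\mu/N$. Take $1/4$-nets of the two unit spheres, of sizes at most $9^d$ and $9^T$. The operator norm is at most twice the maximum over these nets. A union bound gives, with probability at least $1-p$,

$$
\|\Xi\|_{\mathrm{op}}^2\le\frac{8\sigma^2\kappa\mu}{N}\big[(d+T)\log9+\log(2/p)\big].
$$

Theorem 5.1 now gives the error bound.

The polynomial $\widetilde{\mathcal L}$ has compact sublevel sets, because $H_t\succ0$ and

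$$
\|B^\top B+WW^\top\|_{\mathrm F}^2=\|B^\top B-WW^\top\|_{\mathrm F}^2+4\|BW\|_{\mathrm F}^2 .
$$

Choose a sublevel set containing the support of the initialization, and a ball containing its unit neighborhood. Modify $\widetilde{\mathcal L}$ smoothly outside this ball so that its gradient is globally Lipschitz. For small $\alpha$, a step from the sublevel set stays in the ball and decreases the loss by at least $(\alpha/2)\|\nabla\widetilde{\mathcal L}\|_{\mathrm F}^2$. The iterates therefore remain in the sublevel set and are unaffected by the modification. They converge by Lemma C.1, necessarily to a critical point. By Lemma C.2, the limit is almost surely second-order critical. ∎

### A.3 Proof of Theorem 5.4

Let $\ell$ maximize $\rho_k$. Since $\rho_k(1)=0$, $\rho_k(\kappa)\le0$ and $R\ge1$, we have $1<\ell<\kappa$. Choose orthonormal vectors $m_1,\dots,m_r,n_1,\dots,n_k$, and let $U$ and $S$ be the spans of the $m_i$ and the $n_s$. Put

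$$
a=\sqrt{\kappa(\ell-1)/\ell},\qquad b=\sqrt{(\kappa-\ell)/\ell},
$$

so that $a^2+b^2=\kappa-1$. For each $(s,i,\pm)$, create a task with

$$
v^*=n_s,\qquad H=\kappa I-(am_i\pm bn_s)(am_i\pm bn_s)^\top .
$$

Give any remaining tasks $v^*=0$ and $H=I$. They contribute nothing below. All these matrices have spectra in $[1,\kappa]$, and they are realized by designs with $N\ge d$.

Let $B_0=(m_1,\dots,m_r)$, and let $W_0$ be the optimal heads for $B_0$. Apply Lemma B.2(ii) with $Q=U^\perp$. For task $(s,i,\pm)$ it gives

$$
\lambda=\ell,\qquad j=\ell-1,\qquad g=\ell n_s,\qquad u=\mp\bar z\,m_i,\qquad\bar z^2=(\ell-1)(\kappa-\ell)/\kappa .
$$

For $Y:U\to U^\perp$, define the smooth function $F(Y)=\min_W\widehat{\mathcal L}(B_0+YB_0,W)$. Its gradient at zero is $-\sum_tg_tu_t^\top$, which vanishes because the two signs cancel. Its Hessian at zero is the sum of the expressions (17). Writing $Y_{si}=\langle n_s,Ym_i\rangle$, task $(s,i,\pm)$ contributes

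$$
\bar z^2\big[\kappa\|Ym_i\|^2+(3\ell-\kappa)Y_{si}^2\big]-\frac{\ell^2}\kappa\big[\|Y^\top n_s\|^2+(\ell-1)Y_{si}^2\big].
$$

Summing and using (2), we find

$$
\nabla^2F(0)[Y,Y]=\frac{2\ell^2}\kappa(R-r)\|\Pi_SY\|_{\mathrm F}^2+2k\kappa\bar z^2\|(I-\Pi_S)Y\|_{\mathrm F}^2 .
$$

This form is positive semidefinite, and it is positive definite if $r<R$.

Every $B$ near $B_0$ equals $(B_0+YB_0)P$, where $P$ is invertible and $Y$ depends smoothly on $B$. Hence $\widehat{\mathcal L}(B,W)\ge F(Y)$, with equality at $(B_0,W_0)$. It follows that $(B_0,W_0)$ is second-order critical, and is a local minimizer if $r<R$.

Both factors have rank $r$, so a change $(B,W)\mapsto(BP,P^{-1}W)$ balances them. The balancing term is nonnegative and vanishes at the resulting point, so the same conclusions hold there for both losses. The columns of $B_0W_0\ne0$ are orthogonal to $S$, which gives $\|B_0W_0-V^*\|_{\mathrm F}>\|V^*\|_{\mathrm F}$.

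Finally, suppose $r<R$. Choose a small closed ball around $Y=0$ on which zero is the unique minimizer of $F$, the optimal heads have rank $r$, and the strict error inequality holds. Both $F$ and the optimal heads depend continuously on $(Y,H_t,\xi_t)$. After a small perturbation, the last two properties persist and the minimum over the ball is still attained in its interior. The preceding argument turns this minimizer into the required local minimizer. ∎

## B Technical Lemmas

**Lemma B.1.** *Let $(B,W)$ be a second-order critical point of $\widehat{\mathcal L}$ or $\widetilde{\mathcal L}$, and let $G$ have columns $H_t(v_t^*-Bw_t)+\xi_t$. Then either $G=0$, or $B$ and $W$ have rank $r$ and form a second-order critical point of $\widehat{\mathcal L}$.*

*Proof.* The gradient of $\widehat{\mathcal L}$ is $(-GW^\top,-B^\top G)$, and its Hessian form is

$$
\sum_t\|\dot Bw_t+B\dot w_t\|_{H_t}^2-2\langle G,\dot B\dot W\rangle .
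$$

Let $\Lambda=B^\top B-WW^\top$. The derivative of $\widetilde{\mathcal L}$ along $(B\Lambda,-\Lambda W)$ is $\frac12(\|B\Lambda\|_{\mathrm F}^2+\|\Lambda W\|_{\mathrm F}^2)$. At a critical point of $\widetilde{\mathcal L}$ this forces $\Lambda^2=0$, so $\Lambda=0$. The point is then critical for $\widehat{\mathcal L}$, and the two Hessian forms differ by $\frac14\|\dot\Lambda\|_{\mathrm F}^2$, where $\dot\Lambda$ is the directional derivative of $\Lambda$.

Suppose $G\ne0$, and take top singular vectors $a,b$ with $a^\top Gb>0$. Criticality gives $B^\top a=0$ and $Wb=0$. If $Bx=0$ for a unit vector $x$, use the direction $(ax^\top,sxb^\top)$. If $W^\top x=0$, use $(sax^\top,xb^\top)$. In either case $\dot\Lambda=0$, and the Hessian form equals a constant minus $2s\,a^\top Gb$. This is negative for large $s$, so both factors have rank $r$.

It remains to pass from $\widetilde{\mathcal L}$ to $\widehat{\mathcal L}$. The points $(Be^{sP},e^{-sP}W)$ are all critical for $\widehat{\mathcal L}$, so $(BP,-PW)$ lies in the kernel of its Hessian. For symmetric $P$, this direction has $\dot\Lambda=2(PB^\top B+B^\top BP)$, which ranges over all symmetric matrices because $B^\top B\succ0$. Any direction can thus be adjusted to have $\dot\Lambda=0$ without changing the Hessian form of $\widehat{\mathcal L}$. ∎

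**Lemma B.2.** *Let $U\oplus Q$ be an orthogonal decomposition into nonzero subspaces.*

*(i) If $I\preceq H\preceq\kappa I$ and $g=He$, there are unit vectors $m\in U$, $n\in Q$ and scalars with $a^2+b^2\le\kappa-1$ such that*

$$
\bar H=\kappa I-(am+bn)(am+bn)^\top
$$

*satisfies $H\preceq\bar H$ and $\bar He=g$.*

*(ii) For any $\bar H$ of this form, put*

$$
j=\frac{a^2}{\kappa-a^2},\qquad\lambda=\frac{\kappa(\kappa-a^2-b^2)}{\kappa-a^2},\qquad z_0=\frac{-ab}{\kappa-a^2}.
$$

*Then $0\le j\le\lambda-1\le\kappa-1$ and $\kappa z_0^2=j(\kappa-\lambda)$. If $g=\bar He\in Q$ and $q=\Pi_Qe$, then*

$$
e=q-z,\qquad z=z_0\langle n,q\rangle m,\qquad g=\kappa q-(\kappa-\lambda)\langle n,q\rangle n .
$$

*For $u\in U$ and $Y:U\to Q$, the minimum of $\|Yu+\Delta\|_{\bar H}^2-2\langle g,Y\Delta\rangle$ over $\Delta\in U$ equals*

$$
\kappa\|Yu\|^2-(\kappa-\lambda)\langle n,Yu\rangle^2+2z_0\langle g,Ym\rangle\langle n,Yu\rangle-\frac{\|Y^\top g\|^2+j\langle g,Ym\rangle^2}\kappa. \tag{17}
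$$

*Proof.* (i) Put $P=\kappa I-H$. If $Pe=0$, take $\bar H=\kappa I$. Otherwise take $\bar H=\kappa I-Pee^\top P/(e^\top Pe)$. Then $\bar He=g$, and the Cauchy–Schwarz inequality gives $Pee^\top P/(e^\top Pe)\preceq P\preceq(\kappa-1)I$.

(ii) The scalar relations follow by substitution. The $U$-block of $\bar H$ is $A=\kappa I-a^2mm^\top$, with inverse $(I+jmm^\top)/\kappa$. Put $Z=z_0mn^\top$ and $M=\kappa I-(\kappa-\lambda)nn^\top$. Completing the square gives

$$
\|x+q\|_{\bar H}^2=\|x+Zq\|_A^2+\|q\|_M^2\qquad(x\in U,\ q\in Q).
$$

Thus $\bar He\in Q$ means that $e=q-Zq$, and then $g=Mq$. The minimizer is $\Delta=-ZYu+A^{-1}Y^\top g$. The minimum is $\|Yu\|_M^2+2g^\top YZYu-g^\top YA^{-1}Y^\top g$, which is (17). ∎

**Lemma B.3.** *In the setting of Section A.1.3, every task satisfies*

$$
\psi_t(-e_t')\le\beta_\infty\|g_t\|^2-\omega\langle e_t,g_t\rangle+\eta\|g_t\|^2 .
$$

*If $k=1$, the last term may be replaced by $-\eta\|g_t\|^2$.*

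*Proof.* We drop the index $t$.

*Scalar bounds.* For $x\in[1,\kappa]$, define

$$
\beta(x)=\beta_\infty-\frac\omega x=4(\ell-1)^2+\omega\Big(1-\frac1x\Big)=\varphi(x)+\frac{4(x-\ell)^2}x .
$$

Since $\ell\ge3/2$ and $\omega\ge0$, the function $\beta$ is nondecreasing and $\beta\ge\max\{1,\varphi\}$. Put $s=\sqrt{3\kappa}\ge3$, so that $\beta(\kappa)\ge\varphi(s/2)=(s-2)^2$. With $J=4(\kappa-\lambda)^2/(3\kappa\lambda)$, we have

$$
J\le\lambda J\le\frac{4(\kappa-1)^2}{3\kappa}\le\frac{4s^2-20}9\le(s-2)^2+1\le\beta(\kappa)+1. \tag{18}
$$

The fourth inequality holds because $5s^2-36s+65$ has negative discriminant.

*Expansion.* Write $g=g_nn+g_\perp$ with $g_\perp\perp n$, and put $h=g-\lambda q=(1-\lambda/\kappa)g_\perp$. By Lemma B.2, $z=z_0g_nm/\lambda$ and $-e'=z'-q'$. Expanding $\psi$ gives

$$
\psi(-e')=\underbrace{3\kappa\lambda\|z'\|^2-j\|m'\|^2\|g\|^2}_{\mathcal I}+\underbrace{4\kappa\langle h',z'\rangle}_{\mathcal{II}}+\underbrace{\kappa\big(-3\lambda\|q'\|^2-4\langle h',q'\rangle\big)}_{\mathcal{III}} .
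$$

*Term $\mathcal I$.* Using $\kappa z_0^2=j(\kappa-\lambda)$, $0\le j\le\lambda-1$ and $\beta\ge\max\{1,\varphi\}$, we get

$$
\mathcal I\le\frac{j(3\kappa-4\lambda)}\lambda\,g_n^2\|m'\|^2\le\beta(\lambda)\,g_n^2\|m'\|^2 .
$$

*Term $\mathcal{II}$.* Since $h\in Q$ and $z\in U$ are orthogonal, $\langle h',z'\rangle=-\langle\Pi h,\Pi z\rangle$. Therefore

$$
\mathcal{II}\le2\sqrt{J_0}\,|g_n|\,\|\Pi m\|\,\|\Pi g_\perp\|,\qquad J_0=\frac{3j(\kappa-\lambda)}\lambda\,J .
$$

Now $3j(\kappa-\lambda)/\lambda\le\varphi(\lambda)+\lambda-1\le\lambda\beta(\lambda)$. By (18) and the monotonicity of $\beta$,

$$
J_0\le\beta(\lambda)(\beta(\kappa)+1)\le(\beta(\lambda)+1)\beta(\kappa).
$$

The arithmetic–geometric mean inequality then gives

$$
\mathcal{II}\le(\beta(\lambda)+1)g_n^2\|\Pi m\|^2+\beta(\kappa)\|\Pi g_\perp\|^2 .
$$

*Term $\mathcal{III}$.* Maximizing over $q'$ and using (18),

$$
\mathcal{III}\le\frac{4\kappa}{3\lambda}\|h'\|^2=J\|g_\perp'\|^2\le(\beta(\kappa)+1)\|g_\perp'\|^2 .
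$$

Adding the three bounds yields

$$
\psi(-e')\le\beta(\lambda)g_n^2+\beta(\kappa)\|g_\perp\|^2+g_n^2\|\Pi m\|^2+\|g_\perp'\|^2 .
$$

Since $\langle e,g\rangle=g_n^2/\lambda+\|g_\perp\|^2/\kappa$, the first two terms sum to $\beta_\infty\|g\|^2-\omega\langle e,g\rangle$. By (11), the last two sum to at most $\eta\|g\|^2$.

If $k=1$, then $g_\perp=h=0$. Hence $\mathcal I\le\beta(\lambda)\|g\|^2$, $\mathcal{II}=0$, and $\mathcal{III}=-3\kappa\|g'\|^2/\lambda\le-\eta\|g\|^2$ by the equality case of (11). ∎

**Lemma B.4.** *For $\kappa\ge3$, we have $R_1(\kappa)=(\sqrt{3\kappa}-2)^2$ and*

$$
\frac{3\kappa-11}2\le R_k(\kappa)-K\le\frac{6\kappa+3}4\qquad(k\ge2).
$$

*For all $\kappa\ge1$, we have $R_k(\kappa)\le k\chi$, with strict inequality when $\kappa>3$.*

*Proof.* The function $\varphi(\ell)=3\kappa+4-4\ell-3\kappa/\ell$ is maximized at $\ell=\sqrt{3\kappa}/2$, which gives $R_1$. For $k\ge2$, the lower bound follows from the first inequality in (3). Putting $x=\kappa(1/\ell-c)$ in (2) and using $\ell\ge1$ gives

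$$
\rho_k(\ell)-K\le-x^2-3x+\tfrac32(\kappa-1)\le\tfrac{6\kappa+3}4 .
$$

Finally,

$$
\rho_k(\ell)=k\chi-k\kappa^2(1/\ell-c)^2-(\ell-1)(\kappa-2\ell)^2/\ell^2 .
$$

For $\kappa>1$, both subtracted terms vanish only if $\ell=1/c=\kappa/2$, which forces $\kappa=3$. ∎

## C Auxiliary Lemmas

**Lemma C.1** (Absil et al., 2005). *Let $f$ be real analytic and let $(x_i)$ be a bounded sequence. Suppose that, for some $c_0>0$ and all $i$,*

$$
f(x_i)-f(x_{i+1})\ge c_0\|\nabla f(x_i)\|\,\|x_{i+1}-x_i\|,
$$

*and that $f(x_{i+1})=f(x_i)$ implies $x_{i+1}=x_i$. Then $(x_i)$ converges.*

**Lemma C.2** (Lee et al., 2019). *Let $f$ be twice continuously differentiable with an $L$-Lipschitz gradient, and let $0<\alpha<1/L$. Consider the initial points from which gradient descent with step size $\alpha$ converges to a critical point whose Hessian has a negative eigenvalue. These points form a set of Lebesgue measure zero.*
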